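# On the Optimal Rate of Learning with Privileged Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Learning Using Privileged Information (LUPI)*, the training examples carry extra features that are missing at test time. Pechyony and Vapnik bounded the excess risk of Privileged ERM by roughly $CD(d+d^*)/n$. Here $d$ and $d^*$ are the VC-dimensions of the decision and correcting classes, $C$ is the penalty, and $D$ is the constant of a variance condition. We show that under their hypotheses the optimal rate is, up to logarithms,
$$\frac dn+\min\left\{\sqrt{\frac mn},\ \frac{CDm+C\sqrt{Ddd^*}}{n}\right\},\qquad m=\min(d,d^*).$$
Once $D$, $\max(d,d^*)$ and $1/\delta$ exceed fixed constants, our upper and lower bounds agree up to an absolute factor, including all logarithms and the dependence on the confidence $1-\delta$. They also extend to concave variance conditions. Privileged ERM turns out to be optimal among proper learners. For classification we give an improper learner that is optimal among all learners.

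## 1 Introduction

With $n$ noisy examples and a class of VC-dimension $d$, the worst-case excess risk of supervised learning has order $\sqrt{d/n}$ [5]. The LUPI paradigm [17] tries to lower it with the help of a teacher, who attaches privileged information $x^*\in X^*$ to every training example $(x,y)\in X\times Y$. The learned decision function may depend on $x$ only.

Let $P$ be the distribution of $(x,x^*,y)$ and $P_n$ the empirical distribution of $n$ independent examples. We write $Pu$ and $P_nu$ for the means of a function $u$. The learner has a class $\mathcal H$ of decision functions and a class $\Phi$ of correcting functions. Their losses
$$f_h=\ell_X(h(x),y),\qquad g_\phi=\ell_{X^*}(\phi(x^*),y)$$
take values in $[0,1]$. Let $h^*$ minimize $Pf_h$ over $\mathcal H$, let $f^*=f_{h^*}$, and let $\mathcal E(h)=P(f_h-f^*)$ be the excess risk. *Privileged ERM* [14] with penalty $C\ge1$ minimizes over $\mathcal H\times\Phi$ the empirical mean of
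$$L_C(h,\phi)=g_\phi+C[f_h-g_\phi]_+ .$$
This is $C$ times the loss $\ell'$ of [14]. We also allow an infinite penalty, which means minimizing $P_ng_\phi$ subject to $f_h\le g_\phi$ on the sample.

We make two assumptions.

**Assumption 1.1** *Some $\overline\phi\in\Phi$ satisfies $g_{\overline\phi}=f^*$ almost surely.*

**Assumption 1.2** *For all $(h,\phi)\in\mathcal H\times\Phi$,*
$$\mathrm{Var}\big(L_C(h,\phi)-f^*\big)\le\Omega\big(P(L_C(h,\phi)-f^*)\big),$$
*where $1\le C<\infty$ and $\Omega:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $\Omega(r)\ge Cr$ on $[0,C]$.*

The first is Assumption 1.3 of [14]. The second, with $\Omega(r)=CDr$, is condition (14) of [14], normalized so that $D\ge1$. Under these conditions, a further gap assumption, and for sufficiently large $C$, Pechyony and Vapnik [14, Theorem 4.2] state that with probability at least $1-\delta$
$$\mathcal E(\widehat h)\le \frac{KCD}{n}\left(V\ln\frac{n}{VD^2}+\ln\frac1\delta\right),\qquad V=d+d^*,\quad n>VD^2, \tag{1}$$
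where $K$ is a constant.

In (1), the factor $D$ multiplies the capacities of both classes. This raises the question "*How much does the learner really have to pay for each class?*". We answer it up to an absolute constant. The factor $D$ multiplies only the smaller dimension, and the two classes interact through the geometric mean $\sqrt{Ddd^*}$. No learner can avoid either term. The upper bound needs neither the gap assumption nor the condition $n>VD^2$.

Section 2 defines the exact rate, and Section 3 collects the known inequalities that we use. Section 4 proves the upper bounds and Section 5 the matching lower bounds. Section 6 compares the rate with (1) and with learning without a teacher, and Section 7 concludes. The technical lemmas are proved in the appendices.

**Previous work**
Vapnik and Vashist [17] bounded the risk of a decision function by the risk of a correcting function plus the probability that the constraint between them is violated. We use this decomposition when $d>d^*$. Sharoni and Sabato [15] studied binary losses with $C=1$. They showed that the additivity of VC-dimensions used in the proof of (1) holds only up to a constant factor. Our proofs do not use this additivity. They also derived a bound without a variance condition, and showed that it can improve on the bound of the regular ERM only if $d^*$ is at most about $2.25d$. Other analyses of LUPI assume given rates for the teacher and the student [12], treat linear predictors with smooth losses [18], or compare PAC-Bayesian bounds [1]. We know of no earlier minimax analysis under the hypotheses of (1).

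Our localization technique follows [8, 13], and the use of sparse sets in lower bounds comes from Massart and Nédélec [13]. Our improper learner runs Hanneke's algorithm [9] on many labelings and then selects from the resulting list, a device taken from Hopkins et al. [11].

## 2 Definitions

Let $d,d^*\ge1$ be integers that bound the VC-dimensions of $\{f_h\}$ and $\{g_\phi\}$. For real-valued losses this means the pseudo-dimension, as in [14]. Put
$$m=\min(d,d^*),\qquad M=\max(d,d^*),\qquad t=\ln(1/\delta).$$
Throughout, $0<\delta\le1/2$ and $n\ge\max(d,t)$, while $d^*$ may exceed $n$. The letters $K$ and $c$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. We assume that minima are attained and that the classes satisfy the usual measurability conditions. A learner is *proper* if its output belongs to $\mathcal H$.

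Let $\Lambda(r)=r\ln(e/r)$ for $0<r\le1$, with $\Lambda(0)=0$ and $\Lambda(r)=1$ for $r>1$. Both $\Lambda$ and $\Omega$ are nonnegative, nondecreasing and concave. Every such function $F$ is subadditive and satisfies $F(\theta r)\le\theta F(r)$ for $\theta\ge1$, with the reverse inequality for $\theta\le1$. We use these facts freely.

**Lemma 2.1** *Let $r>0$ and $0<v\le1$.*

*(a) If $r\le1$, then $\ln(e/\Lambda(r))\ge\frac12\ln(e/r)$.*

*(b) If $v\le r\ln(e/v)$, then $v\le\Lambda(r)$.*

*(c) If $v\ge r\ln(e/v)$, then $v\ge\Lambda(r)/2$.*

Define
$$\psi(v)=\sqrt{\frac{m\Lambda(v)+tv}{n}},\qquad \eta_j=\Lambda(j/n)+\frac tn,\qquad \lambda=\Lambda(M/n).$$

**Definition 2.2** *The critical variance $s$ is the largest $v\in[0,1]$ such that $v\le\Omega(\psi(v)+C\lambda)$.*

The right-hand side is continuous and positive. Hence $s>0$, and equality holds at $s$ whenever $s<1$. Our rates are expressed through $\psi(s)$, which is computed explicitly in Section 6.

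**Lemma 2.3** *(a) $\eta_m\le3\psi(s)$ and $\psi(s)\le\sqrt2\,s$.*

*(b) If $v\in[0,1]$, $A\ge1$ and $v\le A\,\Omega(\psi(v)+C\eta_M)$, then $\psi(v)\le2A\psi(s)$.*

Both lemmas are proved in Appendix A.

## 3 Review of existing deviation bounds

A class $\mathcal U$ of functions with values in $[-1,1]$ has *entropy index* $k\ge1$ if, for every finitely supported distribution $Q$ and every $\epsilon\in(0,1]$, it is covered by at most $(e/\epsilon)^k$ balls of radius $\epsilon$ in $L_2(Q)$.

By [10], a $[0,1]$-valued class of pseudo-dimension $d$ has $L_1(Q)$ covering numbers at most $e(d+1)(2e/\epsilon)^d$. Hence $\{f_h-f^*\}$ has index $4d$ and $\{g_\phi-f^*\}$ has index $4d^*$. Taking products of covers, $\{F(f_h-g_\phi)\}$ has index $16M$ for any fixed 1-Lipschitz $F:[-1,1]\to[0,1]$.

The next statement combines the expectation bound for VC-type classes ([8], [4, Corollary 5.1]) with Talagrand's inequality [2].

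**Theorem 3.1 ([2, 4, 8])** *Let $\mathcal U$ have entropy index $k$, let $0<v\le1$, and suppose that $Pu^2\le v$ for all $u\in\mathcal U$. For any $\tau>0$, with probability at least $1-e^{-\tau}$,*
$$\sup_{u\in\mathcal U}|(P-P_n)u|\le K\left(\sqrt{vT/n}+T/n\right),\qquad T=k\ln(e/v)+\tau .$$

A standard peeling argument, given in Appendix B, makes this bound uniform in the variance.

**Lemma 3.2** *Let $\mathcal U$ have entropy index $k$, let $\tau>0$ and put $\eta=\Lambda(k/n)+\tau/n$. With probability at least $1-e^{-\tau}$, every $u\in\mathcal U$ satisfies*
$$|(P-P_n)u|\le K\left(\sqrt{\frac{k\Lambda(\mathrm{Var}\,u)+\tau\,\mathrm{Var}\,u}{n}}+\eta\right), \tag{2}$$
*and every nonnegative $u\in\mathcal U$ satisfies*
$$Pu\le\tfrac43P_nu+K\eta. \tag{3}$$

We also need the optimal learner for noiseless classification.

**Theorem 3.3 ([9])** *For every class $\mathcal H$ of binary classifiers of VC-dimension at most $d$ there is an algorithm $\mathcal A$ with the following property. Given $n$ independent points labeled by any $h\in\mathcal H$, with probability at least $1-\delta$ it returns a classifier $h_0$ such that $P(h_0\ne h)\le K(d+t)/n$.*

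## 4 Upper Risk Bounds

For a pair $(h,\phi)$ write $f=f_h$ and $g=g_\phi$. Then
$$L_C(h,\phi)=f+\rho,\qquad \rho=(C-1)[f-g]_++[g-f]_+\in[0,C].$$
Thus $L_C$ can be split in two ways, as $f+\rho$ or as $g+C[f-g]_+$, into the loss of a single class and a nonnegative remainder. We apply (2) only to the smaller class. The larger class enters only through the remainder, to which (3) applies without any variance condition. The first step is to transfer Assumption 1.2 to each class separately.

**Lemma 4.1** *Every $(h,\phi)\in\mathcal H\times\Phi$ satisfies*
$$\mathrm{Var}(f-f^*)\le4\,\Omega\big(\mathcal E(h)+P\rho\big), \tag{4}$$
$$\mathrm{Var}(g-f^*)\le4\,\Omega\big([P(g-f^*)]_++CP[f-g]_+\big). \tag{5}$$

**Proof** Let $W=P(L_C-f^*)=\mathcal E(h)+P\rho$. Since $\mathcal E(h)\ge0$ and $L_C\le C$, we have $P\rho\le W\le C$, so $P\rho^2\le CW\le\Omega(W)$. Now (4) follows from $\mathrm{Var}(f-f^*)\le2\mathrm{Var}(L_C-f^*)+2P\rho^2$.

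With $\alpha=P[f-g]_+$, the other splitting gives
$$\mathrm{Var}(g-f^*)\le2\Omega(W)+2C^2\alpha\le2\Omega(W)+2\Omega(C\alpha).$$
Since $W=P(g-f^*)+C\alpha$, this implies (5). ∎

Let $\overline C=\max(C,2)$, and let $(\widehat h,\widehat\phi)$ be found by Privileged ERM with any penalty in $[\overline C,\infty]$. Let $f,g,\rho$ refer to this pair. The objective is nondecreasing in the penalty and equals $P_nf^*$ at $(h^*,\overline\phi)$. Hence, almost surely,
$$P_n(f-f^*)+P_n\rho\ \le\ P_n(g-f^*)+\overline CP_n[f-g]_+\ \le\ 0. \tag{6}$$
In each of the two cases below we apply Lemma 3.2 to two classes, with $\tau=t+\ln2$.

*Suppose that $d\le d^*$.* Let $v=\mathrm{Var}(f-f^*)$. Using (6), (2) for $\{f_h-f^*\}$, and (3) for the functions $\rho/C$, we get
$$\mathcal E(\widehat h)+P_n\rho\le K(\psi(v)+\eta_m),\qquad P\rho\le\tfrac43P_n\rho+KC\eta_M. \tag{7}$$
Both summands on the left of the first inequality are nonnegative, so $\mathcal E(\widehat h)+P\rho\le K(\psi(v)+C\eta_M)$. By (4), $v\le K\Omega(\psi(v)+C\eta_M)$, and Lemma 2.3(b) gives $\psi(v)\le K\psi(s)$. We now return to the first inequality of (7), which does not contain $\eta_M$. With Lemma 2.3(a) it yields $\mathcal E(\widehat h)\le K\psi(s)$.

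*Suppose that $d>d^*$.* Let $v=\mathrm{Var}(g-f^*)$, $\alpha=P[f-g]_+$ and $U=P(g-f^*)+\alpha$. Note that $U\ge\mathcal E(\widehat h)\ge0$. Using (6), (2) for $\{g_\phi-f^*\}$, and (3) for $\{[f_h-g_\phi]_+\}$, we get
$$P(g-f^*)+\overline CP_n[f-g]_+\le K(\psi(v)+\eta_m),\qquad \alpha\le\tfrac43P_n[f-g]_++K\eta_M. \tag{8}$$
Adding $\frac34\overline C$ times the second inequality to the first gives
$$U+(\tfrac34\overline C-1)\alpha\le K(\psi(v)+C\eta_M).$$
Since $\frac34\overline C-1\ge C/4$, inequality (5) implies
$$v\le4\Omega(U+C\alpha)\le K\Omega(\psi(v)+C\eta_M).$$
So again $\psi(v)\le K\psi(s)$. Adding the two inequalities of (8) without weights gives $\mathcal E(\widehat h)\le U\le K(\psi(s)+\eta_M)$. In this case $\eta_M=\Lambda(d/n)+t/n$, and $t/n\le3\psi(s)$.

The two cases together prove our main upper bound.

**Theorem 4.2** *Suppose that Assumptions 1.1 and 1.2 hold. Let $\widehat h$ be found by Privileged ERM with any fixed penalty in $[\max(C,2),\infty]$. Then with probability at least $1-\delta$,*
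$$\mathcal E(\widehat h)\le K\left(\frac dn\ln\frac{en}{d}+\psi(s)\right). \tag{9}$$

With an infinite penalty the algorithm has no hyperparameters, and (9) holds for every pair $(C,\Omega)$ that satisfies Assumption 1.2.

We now remove the logarithm from the first term of (9) when $Y=\{0,1\}$ and $\ell_X$ is the 0/1 loss. If $d\le d^*$, this term is already at most $3\psi(s)$. So let $d>d^*=m$. Split the sample into parts $S_1$ and $S_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and let $P'$ be the empirical distribution of $S_2$. Call $(h,\phi)\in\mathcal H\times\Phi$ *matched* if $f_h=g_\phi$ on $S_1$. The learner has three steps.

1. Let $\Phi_1$ be the set of correcting functions that occur in matched pairs.
2. For each distinct labeling of $S_1$ by a function $h$ from a matched pair, run $\mathcal A$ on this labeling. Let $\mathcal H_1$ be the list of outputs.
3. Find $(\widetilde h,\widetilde\phi)\in\mathcal H_1\times\Phi_1$ that minimizes $P'L_2(h,\phi)$, and return $\widetilde h$.

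In a matched pair, $g_\phi$ is binary on $S_1$, and together with the observed labels it determines $h$ on $S_1$. Sauer's lemma therefore gives $\ln|\mathcal H_1|\le m\ln(en/m)$. The pair $(h^*,\overline\phi)$ is matched almost surely. So $\overline\phi\in\Phi_1$, and $\mathcal H_1$ contains the output $h_0$ of $\mathcal A$ on the labeling by $h^*$.

Each of the following five statements fails with probability at most $\delta/5$. For the last three we condition on $S_1$.

- (i) $P(h_0\ne h^*)\le K(d+t)/n$. This is Theorem 3.3.
- (ii) $P[f_h-g_\phi]_+\le K\eta_M$ for all matched pairs. This is (3) on $S_1$.
- (iii) $P'[f_{h_0}-f^*]_+\le2P(h_0\ne h^*)+Kt/n$. This follows from Bernstein's inequality.
- (iv) $(P-P')(g_\phi-f^*)\le K(\psi(\mathrm{Var}(g_\phi-f^*))+\eta_m)$ for all $\phi\in\Phi$. This is (2).
- (v) $P[f_h-g_\phi]_+\le\frac43P'[f_h-g_\phi]_++K\eta_m$ for all $h\in\mathcal H_1$ and $\phi\in\Phi$. Here we apply (3) separately for each $h$, with index $4m$ and $\tau=t+\ln(5|\mathcal H_1|)$.

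Suppose that all five hold. Let $f,g$ be the losses of $\widetilde h,\widetilde\phi$, and put $v=\mathrm{Var}(g-f^*)$ and $U=P(g-f^*)+P[f-g]_+$. Comparison with $(h_0,\overline\phi)$ in step 3 gives
$$P'(g-f^*)+2P'[f-g]_+\le2P'[f_{h_0}-f^*]_+\le K(d+t)/n .$$
Hence, by (iv) and (v),
$$\mathcal E(\widetilde h)\le U\le K(\psi(v)+\eta_m+d/n). \tag{10}$$

Assumption 1.2 says nothing about $\widetilde h$, which may lie outside $\mathcal H$. However, $\widetilde\phi$ is matched with some $h_1\in\mathcal H$. We apply (5) to $(h_1,\widetilde\phi)$ and use $P(g-f^*)\le U$, (ii) and (10):
$$v\le4\Omega([U]_++KC\eta_M)\le K\Omega(\psi(v)+C\eta_M).$$
By Lemma 2.3, $\psi(v)+\eta_m\le K\psi(s)$. Substituting this into (10) proves the following theorem.

**Theorem 4.3** *Suppose that Assumptions 1.1 and 1.2 hold, the labels are binary, and $\ell_X$ is the 0/1 loss. There is a learner, which does not use $C$ or $\Omega$, whose output satisfies with probability at least $1-\delta$*
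$$\mathcal E(\widetilde h)\le K\left(\frac dn+\psi(s)\right). \tag{11}$$

## 5 Lower Risk Bounds

In this section $Y=\{0,1\}$ and both losses are 0/1 losses. We assume that
$$M\ge3,\qquad\delta\le1/64,\qquad \Omega(r)\ge96\,Cr\ \text{ on }[0,C]. \tag{12}$$
The learner may be randomized and may know $\mathcal H$, $\Phi$ and all the parameters.

The main task is to show that $\psi(s)$ is unavoidable. We start from a hard noisy problem and attach hyperplanes over a finite field to the members of the larger class. These hyperplanes force wrong pairs $(h,\phi)$ to disagree, which secures Assumption 1.2. At the same time, $n$ examples reveal almost nothing about which hyperplane is the right one.

**The construction.** Put $l=\lfloor M/3\rfloor\ge M/5$ and $k=\min(m,l)\ge m/5$, and let
$$N=\left\lceil\frac{160^2}{s}\right\rceil,\qquad \gamma=\min\left\{\frac12,\ \frac{\psi(s)}{20}\sqrt{\frac Ns}\right\},\qquad q_0=\max\left(N,\frac{20}\lambda\right).$$
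Choose a prime $q\in[q_0,2q_0]$, and identify $[N]=\{1,\dots,N\}$ with a subset of $\mathbb F_q$. The space $X$ consists of *signal points* $(j,i)\in[k]\times[N]$ and *tags* $(\xi,\zeta)\in\mathbb F_q^{k+l}\times\mathbb F_q$. We take $x^*=x$.

For $a\in[N]^k$, the *plain* classifier $h_a$ equals 1 exactly at the $k$ points $(j,a_j)$. The plain class has VC-dimension at most $k$.

For $w=(a,b)\in[N]^k\times\mathbb F_q^l$, let $B_w=\{(\xi,\zeta):\langle w,\xi\rangle=\zeta\}$. The *tagged* classifier $h_w$ agrees with $h_a$ on signal points and is the indicator of $B_w$ on tags. For a uniformly random tag, the events $B_w$ have probability $1/q$ and are pairwise independent.

The sets $B_w$ cannot shatter $k+l+1$ tags. Indeed, among $k+l+1$ linear equations in $w$ that have a common solution, one follows from the others. So the tagged class has VC-dimension at most $2k+l\le M$.

Under the distribution $Q_a$, the point $x$ is a uniform signal point with probability $1/2$ and a uniform tag otherwise. A signal point receives the label $h_a(x)$ with probability $(1+\gamma)/2$. A tag receives the label 1 with probability $1/4$. Say that $\widehat a\in[N]^k$ *misses* $a$ if they differ in at least $k/2$ coordinates.

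**Lemma 5.1** *For every estimator $\widehat a$ there is an $a$ with $Q_a^n(\widehat a\text{ misses }a)\ge2\delta$.*

**Proof** See Appendix C.

We decode the learner's output $h$ as follows. Set $\widehat a_j=i$ if $h(j,\cdot)$ is the indicator of $\{i\}$, and $\widehat a_j=1$ if there is no such $i$. Every distribution used below differs from some $Q_a$ only in the marginal distribution of the tags, and $h^*$ equals the Bayes classifier $h_a$ almost surely. Each wrong coordinate of $\widehat a$ then costs at least $\gamma/(2kN)$ in excess risk. Thus, if $\widehat a$ misses $a$,
$$\mathcal E(h)\ge\frac{\gamma}{4N}=\min\left\{\frac1{8N},\ \frac{\psi(s)}{80\sqrt{Ns}}\right\}\ge c\,\psi(s). \tag{13}$$
The last step uses $Ns\le160^2+1$ and Lemma 2.3(a).

To check Assumption 1.2 for a pair $(h,\phi)$, let $p=P(h\ne h^*)$ and $W=\mathcal E(h)+P\rho\le C$. Then
$$\mathrm{Var}(L_C-f^*)\le2p+2CW\le2p+\Omega(W)/2,$$
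so it suffices to show that
$$\Omega(W)\ge4p. \tag{14}$$
At a point where $h\ne\phi$, the variable $\rho$ equals $C-1$ for one label and $1$ for the other. Each label has conditional probability at least $1/4$. Therefore
$$W\ge\tfrac C4\,P(h\ne\phi). \tag{15}$$

**Case 1: $s\le2\Omega(\psi(s))$.** Let $\mathcal H$ and $\Phi$ both be the plain class, and let $P=Q_a$. Assumption 1.1 is clear. Moreover, $p\le1/N$ and $W\ge\gamma p$.

If $\gamma=1/2$, then (14) follows from (12). Otherwise $\gamma p=\theta\psi(s)$ with $\theta=\frac p{20}\sqrt{N/s}\le1$, and
$$\Omega(W)\ge\theta\,\Omega(\psi(s))\ge\frac{\theta s}2=\frac{p\sqrt{Ns}}{40}\ge4p .$$
So Assumption 1.2 holds. By Lemma 5.1, for some $a$ the bound (13) holds with probability at least $2\delta$.

**Case 2: $s>2\Omega(\psi(s))$.** Since $s\le\Omega(\psi(s))+\Omega(C\lambda)$, we have $\Omega(C\lambda)>s/2>\Omega(\psi(s))$, and hence $C\lambda>\psi(s)$. Next, $\Omega(\psi(s))<1/2$ and (12) force $\psi(s)\le C$, so $s>192C\psi(s)$. Together with $\psi(s)^2\ge ts/n$, this gives $\psi(s)\ge192Ct/n$. We have shown that
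$$\Omega(C\lambda)>s/2,\qquad n\lambda\ge192\,t. \tag{16}$$

If $d\le d^*$, let $\mathcal H$ be the plain class and $\Phi$ the tagged class. Otherwise exchange them. For $w=(a,b)$, obtain $P_w$ from $Q_a$ by drawing the tags uniformly from the complement of $B_w$. Under $P_w$ we have $h_w=h_a$ almost surely, so Assumption 1.1 holds. Pairwise independence gives $P_w(B_{w'})=1/(2q)$ for all $w'\ne w$.

We verify (14) for a pair whose tagged member is $h_{w'}$.

- Suppose that $w'=w$. Then either $h=h^*$ almost surely and $p=0$, or $\phi=h^*$ almost surely and (12) and (15) give $\Omega(W)\ge24p$.
- Suppose that $w'\ne w$. The two members disagree on $B_{w'}$, so $W\ge C/(8q)\ge C/(16q_0)$. Also $p\le\frac1N+\frac1{2q}\le\frac3{2N}$. If $q_0=N$, then (12) gives $\Omega(W)\ge6/N\ge4p$. If $q_0=20/\lambda$, then (16) gives $\Omega(W)\ge\Omega(C\lambda)/320\ge s/640\ge40/N\ge4p$.

It remains to show that the tags are uninformative, for which we use the second moment method. Let $\overline P_a=q^{-l}\sum_bP_{(a,b)}^n$. The density $\pi_w=dP_w/dQ_a$ equals 1 on signal points and $\frac q{q-1}(1-\mathbf 1_{B_w})$ on tags. Thus
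$$Q_a\pi_w^2=1+\frac1{2(q-1)}\le e^{1/q},$$
while pairwise independence gives $Q_a\pi_{(a,b)}\pi_{(a,b')}=1$ for $b\ne b'$. Consequently
$$\chi^2(\overline P_a,Q_a^n)=q^{-2l}\sum_{b,b'}\big(Q_a\pi_{(a,b)}\pi_{(a,b')}\big)^n-1\le \exp(n/q-l\ln q).$$

We have $n/q\le n\lambda/20$. We also have $l\ln q\ge\frac M5\ln(e/\lambda)\ge n\lambda/10$. The last step is Lemma 2.1(a) when $M\le n$, and it follows from $\lambda=1$ when $M>n$. By (16), $\chi^2(\overline P_a,Q_a^n)\le e^{-n\lambda/20}\le\delta^2$. So the total variation distance between $\overline P_a$ and $Q_a^n$ is at most $\delta/2$.

For the $a$ given by Lemma 5.1 we get $\overline P_a(\widehat a\text{ misses }a)\ge3\delta/2$. Hence, for some $b$, the bound (13) holds with probability at least $3\delta/2$ under $P_{(a,b)}$. This completes Case 2.

The first terms of (9) and (11) are already forced by noiseless problems. This is known [3, 7], and Appendix D gives short proofs in our setting.

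**Lemma 5.2** *There is a family of problems, with fixed $\mathcal H,\Phi$ and satisfying Assumptions 1.1 and 1.2, on which every learner has, in the worst case, excess risk at least $d/(16n)$ with probability at least $1/7$. For proper learners there is such a family with $d/(16n)$ replaced by $\Lambda(d/n)/16$.*

Using whichever construction gives the larger term, we obtain the converse of Theorems 4.2 and 4.3.

**Theorem 5.3** *Fix $n,d,d^*,\delta,C,\Omega$ satisfying (12).*

*(a) There are finite classes $\mathcal H,\Phi$ of VC-dimensions at most $d,d^*$ with the following property. For every learner, some distribution satisfying Assumptions 1.1 and 1.2 makes its excess risk at least*
$$c\left(\frac dn+\psi(s)\right)$$
*with probability greater than $\delta$.*

*(b) For proper learners the same holds with $c\left(\frac dn\ln\frac{en}d+\psi(s)\right)$.*

Thus, under (12), the bound (9) is the minimax rate of proper learning with bounded losses, and (11) is the minimax rate of unrestricted binary classification.

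## 6 When the optimal rate is provably faster than the earlier ones

We return to the condition of [14], namely $\Omega(r)=CDr$ with $D\ge1$.

**Lemma 6.1** *In this case, with $T=m\ln(e/s)+t$,*
$$s\asymp\min\left\{1,\ \Lambda\!\left(\frac{C^2D^2m}{n}\right)+\frac{C^2D^2t}{n}+C^2D\,\Lambda\!\left(\frac Mn\right)\right\}, \tag{17}$$
$$\psi(s)\asymp\min\left\{\sqrt{\frac{m+t}n},\ \frac{CDT}{n}+C\sqrt{\frac{DT}{n}\,\Lambda\!\left(\frac Mn\right)}\right\}. \tag{18}$$

**Proof** By definition, $s\le CD\psi(s)+C^2D\lambda$, with equality if $s<1$. Consider the three numbers
$$CD\sqrt{m\Lambda(s)/n},\qquad CD\sqrt{ts/n},\qquad C^2D\lambda.$$
One of them is at least $s/3$, and if $s<1$ then each of them is at most $s$. Parts (b) and (c) of Lemma 2.1 now give (17).

Next, $\psi(s)^2=sT/n\le(CD\psi(s)+C^2D\lambda)T/n$. Solving this quadratic inequality bounds $\psi(s)$ by the second entry in (18), and the bound is tight within a factor of 2 if $s<1$. The first entry is $\psi(1)$, which is at least $\psi(s)$ and equals it if $s=1$. ∎

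Since $mM=dd^*$, fixing $\delta$ and dropping logarithms gives the formula in the abstract.

The new bound implies (1), up to the constant, for all $n\ge eVD^2$, provided that a penalty below 2 is raised to 2. To see this, let $S=V\ln(n/(VD^2))+t$. By (17), $s\ge cD^2m/n$, so $T\le KS$. Also $n\Lambda(d/n)\le n\lambda\le V\ln(en/V)\le KDS$. By (18), the right-hand side of (9) is at most $KCDS/n$.

A learner that ignores $x^*$ gains nothing from our assumptions. Indeed, any distribution of $(x,y)$ can be given the teacher $x^*=h^*(x)$, with $\Phi$ consisting of the identity and $\ell_{X^*}=\ell_X$. Then $L_C-f^*=C[f_h-f^*]_+\in[0,C]$, so both assumptions hold. The worst-case rate of such a learner therefore remains $\sqrt{d/n}$ [5].

The table compares the three rates for fixed $C$ and $\delta$, with logarithms omitted.

| $d$ | $d^*$ | $D$ | No teacher | Bound (1) | Optimal rate |
|---|---|---|---|---|---|
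| $n^{1/2}$ | $1$ | $n^{1/5}$ | $n^{-1/4}$ | $n^{-3/10}$ | $n^{-1/2}$ |
| $2$ | $n^{3/4}$ | $96$ | $n^{-1/2}$ | $n^{-1/4}$ | $n^{-5/8}$ |

The first row illustrates the range $Dd^*\le d$. There the noiseless rate $d/n$ is attained up to logarithms, however large $D$ is.

In the second row, (1) is worse than the bound of the regular ERM, and yet Privileged ERM has a polynomially faster worst-case rate than every learner without a teacher. More generally, let $C,D,\delta$ be fixed and $d+d^*=o(n)$. Then $s\to0$ by (17), so (9) is $o(\sqrt{d/n})$. Hence the restriction $d^*=O(d)$, found in [15] without a variance condition, disappears under the variance condition of [14].

## 7 Conclusions

We determined, up to an absolute constant, the minimax excess risk of learning with privileged information under the hypotheses of Pechyony and Vapnik and under concave versions of their variance condition. Privileged ERM with hard constraints attains the optimal proper rate without tuning. In classification, improper learning saves the logarithm in the term $\frac dn\ln\frac{en}d$ and nothing else.

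Our lower bounds require (12), which in the linear case includes $D\ge96$. We have not optimized this constant, and the exact rate for smaller $D$ is open. Two further problems are to find the optimal rate when a correcting function only approximates the losses of $h^*$, and to obtain a norm-based analogue of the geometric mean term for SVM+.

## Appendix A: Proofs of Lemmas 2.1 and 2.3

**Proof of Lemma 2.1** (a) With $z=\ln(e/r)\ge1$, the left-hand side equals $z-\ln z\ge z/2$.

(b) The claim is trivial if $r\ge1$ or $v\le r$. Otherwise $v\le r\ln(e/v)\le r\ln(e/r)$.

(c) The hypothesis implies $r\le v\le1$. We may assume that $v\le\Lambda(r)$. Then (a) gives $v\ge r\ln(e/\Lambda(r))\ge\Lambda(r)/2$. ∎

**Proof of Lemma 2.3** (a) Put $r=m/n\le1$. Suppose first that $s<1$. Then
$$1>s\ge\Omega(\psi(s))\ge\min(C\psi(s),C^2),$$
so $s\ge C\psi(s)$. Since $\psi(s)^2\ge ts/n$, we obtain
$$\psi(s)\ge Ct/n\qquad\text{whenever }s<1. \tag{19}$$
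Also $s^2\ge\psi(s)^2\ge rs\ln(e/s)$, so $s\ge\Lambda(r)/2$ by Lemma 2.1(c).

If $s=1$, then $\psi(s)=\sqrt{(m+t)/n}$ lies in $[t/n,\sqrt2]$, and $s\ge\Lambda(r)/2$ is trivial.

In both cases, therefore, $t/n\le\psi(s)\le\sqrt2s$. Moreover, by Lemma 2.1(a),
$$\psi(s)^2\ge r\Lambda(s)\ge\tfrac r2\Lambda(\Lambda(r))\ge\Lambda(r)^2/4 .$$
Hence $\eta_m\le3\psi(s)$.

(b) We may assume that $v=\theta s$ with $\theta>1$. Then $s<1$ and $\psi(v)\le\sqrt\theta\,\psi(s)$. By (19), $\psi(v)+C\eta_M\le2\sqrt\theta\,(\psi(s)+C\lambda)$. Therefore
$$\theta s\le2A\sqrt\theta\,\Omega(\psi(s)+C\lambda)=2A\sqrt\theta\,s,$$
which gives $\sqrt\theta\le2A$. ∎

## Appendix B: Proof of Lemma 3.2

Both claims are trivial if $k>n$, so let $k\le n$. Covering the functions $u$ and the constants $Pu\in[-1,1]$ separately shows that $\{(u-Pu)/2\}$ has entropy index $2k$.

Let $J=\lceil\ln(n/k)\rceil$ and $v_j=e^{-j}$ for $0\le j\le J$. For each $j$, apply Theorem 3.1 to the centered functions with $\mathrm{Var}\,u\le v_j$, using $\tau+j+1$ in place of $\tau$. The failure probabilities sum to less than $e^{-\tau}$. The corresponding values of $T$ are at most
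$$T_j=3k\ln(e/v_j)+\tau\le Kn\eta.$$

Given $u$, take the largest $j\le J$ with $\mathrm{Var}\,u\le v_j$. If $j<J$, then $v_j\le e\,\mathrm{Var}\,u$, so $v_jT_j\le K(k\Lambda(\mathrm{Var}\,u)+\tau\mathrm{Var}\,u)$. If $j=J$, then $v_j\le k/n\le T_j/n$, so $\sqrt{v_jT_j/n}\le K\eta$. This proves (2).

Now let $u\ge0$ and $p=Pu$. If $P_nu\ge3p/4$, then (3) holds. Otherwise $p/4\le(P-P_n)u$. Since $\mathrm{Var}\,u\le p$, inequality (2) then implies that $p\le(Kk/n)\ln(e/p)$ or $p\le K\eta$. By Lemma 2.1(b), the first alternative also gives $p\le K\eta$. ∎

## Appendix C: Proof of Lemma 5.1

Any two distributions $Q_a$ and $Q_{a'}$ differ only in the label probabilities on a set of mass at most $1/N$. On this set the conditional Kullback–Leibler divergence is $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$. Since $m\le5k$ and $e/s\le N$,
$$\mathrm{KL}(Q_a^n,Q_{a'}^n)\le\kappa:=\frac{3n\gamma^2}{N}\le\frac{3}{400}\big(m\ln(e/s)+t\big)\le\frac1{16}\max(k\ln N,t).$$

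Suppose that $t\ge k\ln N$. Take $a$ and $a'$ that differ in all coordinates, so that $\widehat a$ always misses one of them. The Bretagnolle–Huber inequality [16, Chapter 2] states that $\mu(E)+\nu(E^c)\ge\frac12e^{-\mathrm{KL}(\mu,\nu)}$ for every event $E$. Hence one of the two miss probabilities is at least $e^{-\kappa}/4\ge\sqrt\delta/4\ge2\delta$.

Suppose that $t<k\ln N$, and draw $a$ uniformly. A fixed $\widehat a$ avoids missing $a$ with probability at most $\beta=2^kN^{-k/2}\le N^{-k/4}$. The mutual information $I$ between $a$ and the sample is at most $\kappa$. By Fano's inequality in the form of [6], any estimator avoids missing $a$ with probability at most
$$\frac{I+\ln2}{\ln(1/\beta)}\le\frac14+\frac{4\ln2}{\ln N}\le\frac34 .$$
So some $a$ is missed with probability at least $1/4\ge2\delta$. ∎

## Appendix D: Proof of Lemma 5.2

We use noiseless problems with $x^*=y$ and $\Phi$ consisting of the identity. Then $g_{\overline\phi}=f^*=0$ and $L_C-f^*=Cf_h\in[0,C]$ almost surely, so both assumptions hold.

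For the first claim, take $d$ points of mass $1/(2n)$ each, and put the remaining mass on one more point with label 0. Let $\mathcal H$ consist of all labelings of the $d$ points, and draw the target uniformly from $\mathcal H$. Each of the $d$ points is absent from the sample with probability at least $1/2$, and is therefore misclassified with probability at least $1/4$. By Markov's inequality, at least $d/8$ of them are misclassified with probability at least $1/7$. The same bound then holds for some fixed target.

For the second claim, choose a prime $q\in[8/\Lambda(d/n),16/\Lambda(d/n)]$. Let $X=\mathbb F_q^d\times\mathbb F_q$, and let $\mathcal H$ consist of the indicators of the sets $B_w$, $w\in\mathbb F_q^d$. As in Section 5, its VC-dimension is at most $d$. Under $P_w$, let $x$ be uniform on the complement of $B_w$ and let $y=0$. The indicator of $B_w$ has risk 0, and every other member of $\mathcal H$ has risk $1/q\ge\Lambda(d/n)/16$.

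The density of $P_w^n$ with respect to the uniform distribution on $X^n$ is at most $(1-1/q)^{-n}\le e^{2n/q}$. Averaged over $w$, a proper learner therefore outputs the correct hypothesis with probability at most $q^{-d}e^{2n/q}$. By Lemma 2.1(a), $\ln q\ge1+\frac12\ln(en/d)$, while $2n/q\le\frac d4\ln(en/d)$. Hence this probability is at most $1/e$. ∎
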